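# Wait-Free Linear Probing from CAS with Two Bits of Metadata per Cell

Claude

*Autonomous unpublished manuscript*

## Abstract

A concurrent linear-probing hash table that reuses the cells of deleted keys must cope with duplicates, because overlapping insertions of one key may choose different cells. Attiya, Oshman and Schiller recently gave a lock-free solution with wait-free lookups. It needs a constant number of metadata bits per cell with LL/SC, and a logarithmic number with CAS.

We give a linearizable table, for a known number of processes, in which insert, delete and lookup are all wait-free and two metadata bits per cell suffice with CAS. The table reuses deleted cells, has no auxiliary shared memory, and its lookups never write. As in the earlier work, an insert may abort if it finds every cell occupied.

For a fully random hash function and a fixed batch that inserts each key a bounded number of times, the expected cost of every operation matches Knuth's sequential bound up to a constant factor. This holds under any scheduler, even if insertions of the same key overlap.

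## 1 Introduction

A *linear-probing* hash table keeps its keys in one array. A key $v$ goes into the first available cell at or after position $h(v)$, so a search needs to inspect only the *run* of non-empty cells that starts there. The layout is compact and free of pointers, and a concurrent version should keep it that way.

Let $U\ge 3$ be the size of the key domain, $m$ the number of cells, and $n$ the number of processes. Attiya, Oshman and Schiller [3] gave the first lock-free linear-probing table that combines tombstone reuse with bounded cells. Their cells have $\lceil\log U\rceil+O(1)$ bits with LL/SC, and $\lceil\log U\rceil+\min\{\lceil\log m\rceil,\lceil\log n\rceil\}+O(1)$ bits with CAS. Only their lookups are guaranteed to be wait-free.

We improve this theorem in both progress and space. Throughout, $L\le m+1$ denotes one plus the length of the run of the key being accessed, measured at the end of the operation.

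**Theorem 1.** *For every $n$, there is a wait-free linearizable linear-probing hash table for $n$ processes that uses only reads and CAS and reuses the cells of deleted keys. Its shared memory consists of $m$ cells of $\lceil\log(3U+3)\rceil\le\lceil\log U\rceil+2$ bits each. A lookup performs $O(L)$ reads and no writes. An insert or delete takes $O(nL)$ steps in the worst case. An insert aborts only if each of the $m$ cells is occupied at some time during the operation. The same holds with LL/SC in place of CAS.*

The algorithm is deterministic given $h$, and it is correct for every $h$. It uses no process identifiers, and $n$ appears only as a retry limit.

The runtime analysis of [3] is amortized and excludes overlapping insertions of the same key. We allow them. Suppose that $h$ is fully random and that a batch, fixed in advance, has at most $(1-1/x)m$ inserts, at most $k$ per key. Then each operation takes $O(k^2x^2)$ expected steps under any scheduler (Theorem 18). For constant $k$ this is Knuth's sequential bound [12], with no amortization and no contention term. For arbitrary executions we give an amortized bound in terms of $L$ (Theorem 16).

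Section 6 derives a wait-free dictionary whose size is within a factor $1+o(1)$ of optimal, for large domains and restricted oblivious workloads. This partly answers a question raised in [3].

**Tolerating stale CAS steps.** In [3], an insert can destroy a duplicate that belongs to another insert. A delayed CAS could then destroy a newer copy in the same cell, and the logarithmic metadata prevents this. In our table, an insert can only force the owner of another copy to repeat a check. That is safe whichever copy the CAS hits.

**Bounding interference.** In [3], lookups and unsuccessful inserts write to the tentative copies they see. There can be any number of such operations, so they can delay an insert indefinitely. We move this duty to successful deletes and show that only $O(n)$ operations can ever disturb a given copy. The price is that a key may remain visible after a delete has removed a copy of it. The main work of the proof is to show that the delete can then be linearized later.

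## 2 Additional Discussion of Related Work

Table 1 lists the closest open-addressing tables that reuse cells.

| | Primitive | Updates | Bits per cell |
|---|---|---|---|
| [17] | CAS | lock-free | unbounded |
| [2] | LL/SC, overlapping reservations | lock-free | $2\log U+O(1)$ |
| [3] | LL/SC | lock-free | $\log U+O(1)$ |
| [3] | CAS | lock-free | $\log U+\log\min\{m,n\}+O(1)$ |
| **This paper** | **CAS or LL/SC** | **wait-free** | $\lceil\log U\rceil+2$ |

*Table 1: Non-blocking open-addressing tables with cell reuse.*

The tables of [10, 15] reclaim tombstones by migrating to a new array. Wait-free resizable hash tables are known [9, 14], but they use pointers and separately allocated buckets.

Known simulations of LL/SC do not give Theorem 1. For example, the recent randomized construction of Bencivenga, Habashi and Woelfel [5] adds $\log n+O(1)$ bits to each cell and needs auxiliary fetch-and-add objects. Replacing the primitive would also leave the algorithm of [3] only lock-free.

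Our construction borrows several ideas. Claiming a cell first and then resolving duplicates by probe order goes back to Purcell and Harris [17]. From [3] we take visible tentative copies, the forward and backward scans, requests to revalidate, and the pairing of a delete with the insert whose tentative copy it overwrites. Our witness sequences adapt their insert sequences. The proof of Lemma 5 resembles the one-bit mutual exclusion argument [6], and scanning in opposite directions is a classical technique [13].

What is new is the protocol that combines these ideas. Only its owner can discard a duplicate, priority goes to the *later* position, and successful deletes sweep the run backward. The linearization is also new.

## 3 Preliminaries

We use the asynchronous shared-memory model of [3]. Each step applies one primitive to one cell. $\mathsf{CAS}(c,\mathit{old},\mathit{new})$ writes $\mathit{new}$ and returns true if $c$ holds $\mathit{old}$, and otherwise returns false. $\mathsf{LL}$ reads a cell, and a subsequent $\mathsf{SC}$ to it succeeds exactly when nobody has written to the cell in between.

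Steps are numbered $1,2,\dots$, and *time $t$* refers to the configuration just after step $t$. An operation is *pending* from its first step to its last, inclusive. It *precedes* the operations that start after its last step.

An execution is *linearizable* if its completed operations, together with some of the others, can be ordered consistently with both precedence and the sequential specification. An implementation is *wait-free* if every operation returns after finitely many steps of its own process.

## 4 The Hash Table Construction

The table implements a set, initially empty. The operations $\mathsf{lookup}(v)$ and $\mathsf{delete}(v)$ report whether $v$ was present, and $\mathsf{insert}(v)$ reports whether it was absent. As in [3], an insert may instead return ABORT, which leaves the set unchanged. Inserts and deletes are called *updates*.

### 4.1 High-Level Overview

An insert that does not find $v$ claims a cell and writes an *idle* copy of $v$ there. It then works in *rounds*. In each round it *arms* its copy and looks for a *rival*, meaning a final copy anywhere or any copy farther from $h(v)$. If it finds one, it tries to *withdraw* its own copy. Otherwise it tries to make its copy *final*. Either attempt is a CAS that succeeds only if the copy is still armed.

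**Disarming.** Another operation can *disarm* a copy by changing it back to idle, which forces a new round. This happens in two situations.

- After claiming a cell, an insert disarms the copies that lie before its own. This stops them from becoming final on the basis of a scan that missed the new copy.
- After deleting a copy, a delete *sweeps* the run backward and disarms the first armed copy that it can. This guards against all remaining copies withdrawing in favor of one that no longer exists.

**Why the directions matter.** A withdrawing copy defers to a later copy or to a final one. A forward scan therefore moves toward the surviving copy. A backward scan moves from that copy toward the copies that deferred to it. Lemmas 9 and 10 make these two statements precise.

### 4.2 Detailed Description

**Data structures.** Every cell starts as EMPTY. A cell holds EMPTY, TOMBSTONE, DELETED, or a pair $\langle v,\mathit{tag}\rangle$ with $\mathit{tag}\in\{\mathsf{idle},\mathsf{armed},\mathsf{final}\}$. This gives $3U+3$ values. Cells holding EMPTY or TOMBSTONE are *available*, and the others are *occupied*.

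In an operation on $v$, `cell[j]` denotes the cell with index $(h(v)+j)\bmod m$. We call $j$ its *offset*.

**Scanning.** Only a delete can repeat the loop in `probe`.

```
Algorithm 1: scans

 1 probe(v, j, type):
 2   repeat 4n+1 times:
 3     val ← Read(cell[j])
 4     if val = EMPTY: return end
 5     if val is not of the form ⟨v,*⟩: return miss
 6     if type ≠ delete: return hit
 7     new ← TOMBSTONE if val = ⟨v,final⟩, otherwise DELETED
 8     if CAS(cell[j], val, new): return hit
 9   return miss

10 forward(v, type):
11   for j = 0,…,m−1:
12     r ← probe(v, j, type)
13     if r = hit: return hit
14     if r = end: return j
15   return m

16 search(v, type):
17   len ← forward(v, type)
18   if len = hit: return true
19   for j = len−1 down to 0:
20     if probe(v, j, type) = hit: return true
21   return false
```

**Lookup and delete.** Lines 25–27 form the sweep.

```
Algorithm 2: lookup and delete

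22 lookup(v): return search(v, lookup)

23 delete(v):
24   if not search(v, delete): return false
25   read cell[0], cell[1], … until one is EMPTY;
       len ← its offset (m if all m cells are non-empty)
26   for j = len−1 down to 0:
27     if disarm(v, j): break
28   return true

29 disarm(v, j):
30   return Read(cell[j]) = ⟨v,armed⟩ and CAS(cell[j], ⟨v,armed⟩, ⟨v,idle⟩)
```

**Insert.** If a delete overwrites a non-final copy, both operations return true, and the insert frees the cell in line 43.

```
Algorithm 3: insert

31 insert(v):
32   if forward(v, insert) = hit: return false
33   for p = 0,…,m−1:
34     val ← Read(cell[p])
35     if val is available and CAS(cell[p], val, ⟨v,idle⟩): go to 37
36   return ABORT
37   for j = 0,…,p−1: disarm(v, j)
38   while CAS(cell[p], ⟨v,idle⟩, ⟨v,armed⟩):
39     if rival(v, p):
40       if CAS(cell[p], ⟨v,armed⟩, TOMBSTONE): return false
41     else:
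42       if CAS(cell[p], ⟨v,armed⟩, ⟨v,final⟩): return true
43   CAS(cell[p], DELETED, TOMBSTONE)
44   return true

45 rival(v, p):
46   for j = 0,…,m−1:
47     val ← Read(cell[j])
48     if val = EMPTY: break
49     if val = ⟨v,final⟩ or (j > p and val is of the form ⟨v,*⟩): return true
50   return false
```

**The LL/SC version.** Replace each CAS by an LL, followed immediately by an SC if the LL returned the expected value. Every write in the algorithm changes the value of its cell. So if the SC fails, the cell differed from the expected value just after the first intervening write, and the failed CAS can be linearized there. This simulation takes constant time and never needs two reservations at once. It therefore suffices to analyze the CAS version.

### 4.3 Insert Operations that Return ABORT

**Proposition 2.** *If an insert fails to claim a cell in lines 34–35, then the cell is occupied at some time during that attempt. In particular, an insert aborts only if every cell is occupied at some time during the operation.*

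*Proof.* Either the read finds the cell occupied, or the cell changes between the read and the CAS. An available cell changes only by being claimed. ∎

Proposition 3 and Lemma 5 below show that an occupied cell either holds the unique final copy of a key or is the single cell of a pending insert. Thus no space is lost permanently.

## 5 Correctness Proof

This section proves Theorem 1 and the further step bounds. Fix a key $v$. Unless stated otherwise, all operations and copies concern $v$.

### 5.1 Basic Properties

A successful CAS in line 35 creates a *copy* $y$, whose *owner* is that insert. The copy keeps its identity when its tag changes. We write:

- $o(y)$ for its offset;
- $b(y)$ for the step that creates it;
- $e(y)$ for the step that overwrites it with TOMBSTONE or DELETED, or $\infty$ if there is none.

The copy is *alive* at the times $t$ with $b(y)\le t<e(y)$. It is *withdrawn* in line 40, *finalized* in line 42, or *consumed* when a delete overwrites it with DELETED.

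**Proposition 3.** *From $b(y)$ until the owner of $y$ returns, other operations change its cell only by disarming or consuming $y$. The owner returns false if $y$ is withdrawn, and true if $y$ is finalized or consumed. There is no other way for it to return. If $y$ is withdrawn or finalized, it has been armed continuously since the start of that round.*

*Proof.* Use induction on the execution. Before its last step, the owner's cell is idle, armed or DELETED. So nobody else can claim it and become an owner of it, and only lines 8 and 30 let others change it.

In particular, only the owner arms $y$, which gives the last claim. Whenever the owner reaches line 38, the cell is idle or DELETED. Hence it reaches line 43 exactly when $y$ has been consumed. ∎

**Proposition 4.** *A non-empty cell stays non-empty. If a copy is alive at offset $j$, then the cells at offsets $0,\dots,j$ are non-empty.*

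*Proof.* No step writes EMPTY, and Proposition 2 applies to every cell that the owner passed. ∎

A *clean pass from offset $\ell$* is a sequence of times $t_\ell\le\dots\le t_{m-1}$ such that no copy is alive at offset $j$ at time $t_j$.

By Proposition 4, a read that returns EMPTY can serve as $t_j$ for its own offset and all larger ones. Hence a call `rival(v,p)` that returns false contains a clean pass from $p+1$.

**Lemma 5.** *At any time, at most one copy is final.*

*Proof.* Suppose that $y$ and $z$ are both final at time $t$, with $o(y)<o(z)$. Let the last round of $y$ begin at step $a$ and finalize $y$ at step $f\le t$.

The call to `rival` in this round returns false. So at some time in $(a,f)$, no copy is alive at offset $o(z)$. Since $z$ is alive throughout $[b(z),t]$, it follows that $a<b(z)$.

In line 37, the owner of $z$ calls `disarm` on offset $o(y)$. At the last step $u>b(z)$ of that call, the cell does not hold $\langle v,\mathsf{armed}\rangle$. But $y$ is armed throughout $[a,f)$, so $f\le u$.

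Thus $y$ is final throughout the last round of $z$. By Proposition 4, the call to `rival` in that round returns true, so $z$ is not finalized. This is a contradiction. ∎

The next lemma is the source of wait-freedom.

**Lemma 6.** *Suppose that $a$ inserts other than the owner of $y$, and $a'$ deletes, are pending at time $b(y)$. Then $y$ is disarmed at most $a$ times by inserts and at most $a+a'+1$ times by deletes. Consequently, $y$ is disarmed at most $2n-1$ times, and its tag changes at most $4n$ times.*

*Proof.* Consider an insert that starts after $b(y)$ and completes line 32 while $y$ is alive. By Proposition 4, it finds $y$ or an earlier copy, and returns. Therefore any other insert that creates a copy or executes line 37 while $y$ is alive is one of the $a$ inserts. Each of these disarms $y$ at most once.

A delete disarms at most once, and only after it has ended some copy. Apart from the $a'$ pending deletes, a delete that disarms $y$ must therefore end a copy $z\ne y$ while $y$ is alive. We count the possible copies $z$.

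- If $b(z)>b(y)$, the owner of $z$ is one of the $a$ inserts, as shown above.
- If $b(z)<b(y)$, then $z$ is alive at time $b(y)$. Either its owner is pending then, or $z$ is final then.

By Lemma 5, there are at most $a+1$ such copies, and each is ended only once.

Since $a+a'\le n-1$, there are at most $2n-1$ disarming steps. There are then at most $2n$ arming steps and at most one finalization. ∎

**Lemma 7.** *A call to `forward` that does not return hit contains a clean pass $t_0\le\dots\le t_{m-1}$. A call to `search` that returns false contains, in addition, times $t_{m-1}\le u_{m-1}\le\dots\le u_0$ such that no copy is alive at offset $j$ at time $u_j$.*

*Proof.* We show that a probe that does not return hit contains a time at which its cell holds no copy. This is immediate for lines 4 and 5.

If the probe reaches line 9, it has failed $4n+1$ CAS steps, so the cell has changed at least $4n+1$ times since the first read. By Lemma 6, one of these changes ended the copy seen by that read. Just after this change, the cell holds no copy.

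These times give $t_j$ and $u_j$ for the offsets before the first EMPTY cell read. For all remaining offsets, use the time of that read. ∎

### 5.2 Linearizability

Section 5.3 proves wait-freedom without using the present section. We can therefore extend any finite execution until all its operations return, and it suffices to linearize the extension. By locality of linearizability, we may treat each key separately. Aborted inserts can be placed anywhere within their intervals, so we ignore them.

Every copy is now either withdrawn or *effective*, meaning finalized or consumed.

#### 5.2.1 Witness Sequences

Let $y$ be withdrawn. Its owner's last call to `rival` returned true upon reading some copy, which we call the *witness* of $y$. Let $\rho(y)$ be the time of that read. Two facts follow from the code and Proposition 3.

- The copy $y$ is armed throughout $[\rho(y),e(y))$.
- The witness is alive at time $\rho(y)$. It either has a larger offset than $y$ or is final at that time.

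The *witness sequence* of a copy $y$ is $y=y_0,y_1,\dots$, where $y_{i+1}$ is the witness of $y_i$ for as long as $y_i$ is withdrawn. A withdrawn copy is never final, so offsets increase along the withdrawn members. The sequence therefore ends in an effective copy, the *root* of $y$. Only its last link can go to a smaller offset. An effective copy is its own root.

**Lemma 8.** *Let $t_\ell,\dots,t_{m-1}$ be a clean pass. Let $y_0,\dots,y_k$ be consecutive members of a witness sequence, with $\ell\le o(y_0)<\dots<o(y_k)$. If $b(y_0)\le t_{o(y_0)}$, then $e(y_i)\le t_{o(y_i)}$ for all $i$.*

*Proof.* If $b(y_i)\le t_{o(y_i)}$, then $e(y_i)\le t_{o(y_i)}$, because $y_i$ is not alive at that time. For $i<k$, this gives
$$b(y_{i+1})\le\rho(y_i)<e(y_i)\le t_{o(y_i)}\le t_{o(y_{i+1})}.$$
The claim follows by induction. ∎

The first of our two main lemmas says that a forward scan can miss a copy only if the root of that copy has ended.

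**Lemma 9.** *Let $t_0,\dots,t_{m-1}$ be a clean pass, and let $y$ be a copy with root $z$. If $b(y)\le t_0$, then $e(z)\le t_{m-1}$.*

*Proof.* Let $y=y_0,\dots,y_k=z$ be the witness sequence. If its offsets increase throughout, apply Lemma 8. Otherwise $k\ge1$, the copy $z$ is final at time $\rho(y_{k-1})$, and $o(z)<o(y_{k-1})$.

If $b(z)\le t_{o(z)}$, then $e(z)\le t_{o(z)}$ and we are done. Suppose instead that $b(z)>t_{o(z)}$.

Let $i\le k-1$ be the least index with $o(y_i)>o(z)$. We claim that $b(y_i)\le t_{o(z)}$. For $i=0$ this follows from the hypothesis. For $i>0$, Lemma 8 gives
$$b(y_i)<e(y_{i-1})\le t_{o(y_{i-1})}\le t_{o(z)}.$$
Hence $b(y_i)<b(z)$.

Let $f$ be the step that finalizes $z$. The preceding call to `rival` contains a clean pass from $o(z)+1$, all of whose times lie in $(b(z),f)$. Applying Lemma 8 to this pass and to $y_i,\dots,y_{k-1}$ gives $e(y_{k-1})<f$.

But $z$ is final at time $\rho(y_{k-1})$, so $f\le\rho(y_{k-1})<e(y_{k-1})$. This is a contradiction. ∎

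The second says that once a root has ended, a backward scan outlasts the copies that depend on it.

**Lemma 10.** *Let $z$ be effective. Let $e(z)\le u_{m-1}\le\dots\le u_\ell$ be times such that the cell at offset $j$ does not hold $\langle v,\mathsf{armed}\rangle$ at time $u_j$. Then every copy $y$ with root $z$ and $o(y)\ge\ell$ satisfies $e(y)\le u_{o(y)}$.*

*Proof.* Use induction on the length of the witness sequence. The case $y=z$ is immediate.

Otherwise let $y'$ be the witness of $y$. If $y'=z$, then $e(y')\le u_{o(y)}$ by hypothesis. If not, then $o(y')>o(y)$, and induction gives $e(y')\le u_{o(y')}\le u_{o(y)}$.

In both cases $\rho(y)<e(y')\le u_{o(y)}$. The copy $y$ is armed throughout $[\rho(y),e(y))$, and its cell is not armed at time $u_{o(y)}$. Hence $e(y)\le u_{o(y)}$. ∎

#### 5.2.2 Ordering the Mutator Operations

A *mutator* is an update that returns true.

Number the effective copies $z_1,\dots,z_R$ so that their end times $d_r=e(z_r)$ increase. By Lemma 5, only $d_R$ can be infinite. When $d_r$ is finite, let $D_r$ be the delete that ends $z_r$. These are exactly the successful deletes.

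An effective copy *commits* when it is finalized or consumed. Let $f_1<\dots<f_R$ be the commit times, and let $I_r$ be the owner of the copy that commits at $f_r$. These are exactly the successful inserts. Note that $I_r$ need not own $z_r$.

For $1\le r\le R$, define
$$\sigma_r=\min\{b(y):\ y\text{ has root }z_i\text{ for some }i\ge r\},$$
$$\theta_r=\max\{e(y):\ y\text{ has root }z_i\text{ for some }i\le r\}.$$
Set $d_0=Q_0=0$ and $P_{R+1}=\infty$. We linearize $I_r$ at time $P_r$ and $D_r$ at time $Q_r$, where
$$P_r=\max\{d_{r-1},\sigma_r\},\qquad Q_r=\min\{\theta_r,P_{r+1}\}.$$

**Lemma 11.** *For $1\le r\le R$, we have $P_r\le f_r\le d_r\le Q_r\le P_{r+1}$.*

*Proof.* By time $f_r$, exactly $r$ copies have committed. Those still alive are final, so by Lemma 5 at least $r-1$ of them have ended. Thus $d_{r-1}\le f_r$. One of these $r$ copies is some $z_i$ with $i\ge r$, so $\sigma_r\le f_r$. Together these give $P_r\le f_r$.

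The copies $z_1,\dots,z_r$ all commit by time $d_r$, so $f_r\le d_r$. Finally, both $\theta_r$ and $P_{r+1}$ are at least $d_r$. ∎

**Lemma 12.** *$I_r$ is pending at time $P_r$. If $d_r<\infty$, then $D_r$ is pending at time $Q_r$.*

*Proof.* By Lemma 7, line 32 of $I_r$ contains a clean pass, and this pass satisfies $t_{m-1}<f_r\le d_r$. If $\sigma_r\le t_0$, Lemma 9 would give $d_i\le t_{m-1}$ for some $i\ge r$, which is impossible. So $t_0<\sigma_r\le P_r\le f_r$. Since $I_r$ is pending at both $t_0$ and $f_r$, it is pending at $P_r$.

The delete $D_r$ is pending at $d_r\le Q_r$, so it remains to show that it does not return before $Q_r$. Let $\ell$ be the offset at which its sweep disarms a copy, or $0$ if it disarms none. Define times as follows.

- For $\ell\le j<\mathit{len}$, let $u_j$ be the last step of `disarm(v,j)`.
- For $j\ge\mathit{len}$, let $u_j$ be the read of EMPTY in line 25.

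These times satisfy the hypothesis of Lemma 10 for each of $z_1,\dots,z_r$.

If the sweep disarms nothing, Lemma 10 gives $Q_r\le\theta_r\le u_0$.

Otherwise it disarms a copy $y$, which is alive at time $u_\ell$. By Lemma 10, the root of $y$ has index greater than $r$. Hence $\sigma_{r+1}\le b(y)\le u_\ell$. Since also $d_r\le u_\ell$, we get $Q_r\le P_{r+1}\le u_\ell$. ∎

#### 5.2.3 Placing the Non-Mutator Operations

**Lemma 13.** *A lookup that returns true, or an insert that returns false, is pending at some time in $[P_r,Q_r)$ for some $1\le r\le R$.*

*Proof.* The operation reads or creates a copy $y$, so it is pending at a time $t$ at which $y$ is alive. Let $z_i$ be the root of $y$. Since $P_1=\sigma_1\le t$, there is an $r\ge1$ with $P_r\le t<P_{r+1}$.

If $i\le r$, then $\theta_r\ge e(y)>t$. If $i>r$, then $\sigma_{r+1}\le b(y)\le t<P_{r+1}$. This forces $d_r>t$, and again $\theta_r>t$. In both cases $Q_r>t$. ∎

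**Lemma 14.** *A lookup or delete that returns false is pending at some time in $[Q_r,P_{r+1}]$ for some $0\le r\le R$ with $d_r<\infty$.*

*Proof.* Take the times $t_j$ and $u_j$ from Lemma 7. If $t_0<P_1$, use $r=0$ and time $t_0$.

Otherwise choose $r\ge1$ with $P_r\le t_0<P_{r+1}$. Then $\sigma_r\le t_0$, so Lemma 9 gives $d_r\le t_{m-1}\le u_{m-1}$. Lemma 10, applied to $z_1,\dots,z_r$, now gives $Q_r\le\theta_r\le u_0$.

The time $\max\{t_0,Q_r\}$ therefore lies both in $[t_0,u_0]$ and in $[Q_r,P_{r+1}]$. ∎

**Lemma 15.** *The hash table is linearizable.*

*Proof.* Start with the sequence $I_1,D_1,I_2,D_2,\dots$. Place each operation of Lemma 13 after its $I_r$ and before $D_r$. Place each operation of Lemma 14 after its $D_r$ and before $I_{r+1}$. Bounds that refer to nonexistent operations are ignored. Within each gap, sort the operations by the times that the two lemmas assign to them.

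Successful inserts and deletes alternate, and every other operation lies in a gap that agrees with its response. So the sequence meets the specification.

By Lemmas 11, 13 and 14, the assigned times are nondecreasing along the sequence. By Lemmas 12–14, every operation is pending at its assigned time. An operation that precedes another thus has a strictly smaller time and appears first. ∎

### 5.3 Liveness

A lookup makes at most $2L$ probes of one read each. A delete makes at most $2L$ probes of $O(n)$ steps each, and its sweep takes $O(L)$ steps. An insert takes $O(L)$ steps outside its rounds. By Lemma 6 it has at most $2n$ rounds, each of $O(L)$ steps.

Since $L\le m+1$, all operations are wait-free. Together with Lemma 15, Proposition 2 and Section 4.2, this proves Theorem 1. ∎

### 5.4 Amortized and Expected Step Complexity

We first give a deterministic bound. Here $L$ is measured at the end of the execution.

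**Theorem 16.** *Consider a finite execution in which at most $c$ updates of $v$ are pending at any time, at most $c_I\ge1$ of them inserts. The operations on $v$ take $O(c_I(L+c))$ amortized steps each.*

*Proof.* Let $q$ be the number of these operations. By Lemma 6, inserts disarm each copy at most $c_I-1$ times. Each delete disarms at most one copy. So there are $O(c_Iq)$ rounds and $O(c_Iq)$ changes to cells holding copies of $v$.

Each round costs $O(L)$ steps. Charge each failed CAS in line 8 to the first change of the cell after the preceding read. A change is charged at most once by each delete pending at that time, hence at most $c$ times. All remaining work is $O(L)$ per operation. ∎

For $c_I=1$, the setting of [3], the bound is $O(L+c)$. This is the same dependence on run length and contention as in their charging argument.

We next bound $L$ when insertions of the same key may overlap. We use Kac's identity [11, 18]: if $S_0=0,S_1,\dots,S_m$ are the partial sums of exchangeable integrable random variables, then
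$$\mathbb E\Big[\max_{0\le a\le m}S_a\Big]=\sum_{a=1}^m\frac{\mathbb E[S_a^+]}{a}.$$

**Lemma 17.** *Let $x>1$. Fix a batch with at most $(1-1/x)m$ inserts, at most $k\ge1$ per key, and then choose $h$ fully at random. For each key $v$ and every scheduler, even one that knows $h$, we have $\mathbb E[L]=O(kx^2)$.*

*Proof.* Condition on $h(v)$ and let $\delta=1/(2x)$. Let $X_a$ count the inserts of keys other than $v$ that hash to the $a$ cells starting at $h(v)$. Put $S_a=X_a-(1-\delta)a$ and $M=\max_{0\le a\le m}S_a$. Define $X'_a$ and $M'$ in the same way for the $a$ cells preceding $h(v)$.

Some cell stays empty, since there are fewer than $m$ inserts. If cell $h(v)$ stays empty, then $L=1$. Otherwise consider the maximal interval of non-empty cells that contains it. Say that it has $\ell$ cells from $h(v)$ onward and $\ell'$ cells before $h(v)$.

Each of these cells was first claimed by a different insert. By Proposition 4, that insert hashes into the interval. Therefore
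$$\ell+\ell'\le k+X_\ell+X'_{\ell'}\le k+M+M'+(1-\delta)(\ell+\ell'),$$
and so $L\le1+(k+M+M')/\delta$.

Let $Z_a=X_a-\mathbb E X_a$. It is a sum of independent centered terms, each at most $k$ in absolute value, and its variance is at most $ka$. Bernstein's inequality gives $\Pr[Z_a\ge\delta a]\le e^{-\delta^2a/(3k)}$.

Since $\mathbb E X_a\le(1-2\delta)a$, we have $S_a^+\le Z_a\mathbf 1[Z_a\ge\delta a]$. By Cauchy–Schwarz,
$$\mathbb E[S_a^+]\le\sqrt{ka}\;e^{-\delta^2a/(6k)}.$$
The increments of $S_a$ are exchangeable, so
$$\mathbb E M\le\sum_{a\ge1}\sqrt{k/a}\;e^{-\delta^2a/(6k)}=O(k/\delta).$$
The same bound holds for $M'$, and the lemma follows. ∎

**Theorem 18.** *Under the assumptions of Lemma 17, no insert aborts. The expected number of steps is $O(kx^2)$ for each lookup, $O(kx^2+k^2)$ for each delete, and $O(k^2x^2)$ for each insert.*

*Proof.* Some cell stays empty, so Proposition 2 excludes aborts.

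A key has at most $k$ copies and at most $k$ successful deletes. Each copy is therefore disarmed at most $2k$ times, and an insert has $O(k)$ rounds. The copies of the key undergo $O(k^2)$ changes in total, which bounds the number of failed CAS steps of any one delete. Now apply Lemma 17. ∎

## 6 A Succinct Variant

Theorem 1 holds for every hash function, and its metadata does not grow with $n$. It can therefore be applied to small bins that store only part of each key. Storing only a remainder is known as quotienting [8], and binning with a one-round Feistel map follows [1].

Call a key $v$ *active* at time $t$ if some $\mathsf{insert}(v)$ started by time $t$ precedes no $\mathsf{delete}(v)$ completed by time $t$. We restrict the workload in two ways.

1. There are $T$ sets of $N$ keys, fixed before the hash function is drawn, such that at every time one of them contains all active keys.
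2. At every time, at most $w$ pending inserts overlap another insert of the same key.

The first condition holds, for example, for a fixed sequence of $T$ operations run sequentially with at most $N$ keys present. The second always holds with $w=n$. It holds with $w=0$ if insertions of the same key never overlap.

**Theorem 19.** *Let $N,T\ge2$ and $0<\varepsilon\le1$. Let $\tau$ be the least even integer that is at least $\log(8N^2T)$, and let $\mu_0=\max\{8\tau/\varepsilon^2,\,w/\varepsilon\}$. If $\mu_0\le N\le U$, there is a wait-free linearizable dictionary from CAS that occupies*
$$(1+3\varepsilon)N\big(\log(U/N)+\log\mu_0+O(1)\big)+O(\tau\log U)$$
*bits, including its hash function. Lookups take $O(\mu_0)$ steps and updates take $O(n\mu_0)$ steps. With probability at least $1-1/N$, no insert aborts in any execution that satisfies conditions 1 and 2.*

For $U\ge N^{1+\Omega(1)}$, $T\le N^{O(1)}$ and $w\le N^{o(1)}$, taking $\varepsilon=1/\log N$ gives $(1+o(1))\log\binom UN$ bits.

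*Proof.* **Construction.** Choose a power of two $K$ such that $\mu=N/K$ lies in $[\mu_0,2\mu_0)$. Let $g$ be a random polynomial of degree less than $\tau$ over $\mathrm{GF}(2^{\lceil\log U\rceil})$, with its output truncated to $\log K$ bits.

Key $v\in\{0,\dots,U-1\}$ goes to bin $(v+g(\lfloor v/K\rfloor))\bmod K$, where it is represented by $\lfloor v/K\rfloor$. The bin and this value determine $v$. Each bin is the table of Theorem 1 with $h\equiv0$ and $B=\lceil(1+\varepsilon)\mu\rceil+w$ cells.

There are $KB\le(1+3\varepsilon)N$ cells of $\log(U/K)+O(1)$ bits each. This gives everything except the claim about aborts.

**Bin loads.** Fix a set of $N$ keys and a bin. Among keys with the same value of $\lfloor v/K\rfloor$, at most one lands in the bin. So the load is a sum of $\tau$-wise independent indicators, with mean $\mu$.

For such a sum $X$ and even $\tau\ge4$, Bellare and Rompel [4] show that
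$$\Pr[|X-\mu|\ge A]\le8\big((\tau\mu+\tau^2)/A^2\big)^{\tau/2}.$$
For $A=\varepsilon\mu$ this is at most $8\cdot2^{-\tau}$. Take a union bound over the $K$ bins and $T$ sets. With probability at least $1-1/N$, no bin ever has more than $(1+\varepsilon)\mu$ active keys. Assume this from now on.

**Counting claimants.** Call an insert a *claimant* from its first execution of line 34 until it aborts or its cell becomes available again. A claimant is thus either a pending insert or the owner of a final copy.

Set aside the at most $w$ inserts of condition 2. Each key then has at most one remaining claimant. Indeed, it has at most one final copy and at most one remaining pending insert. These cannot be different claimants, because the owner of the final copy would precede that insert, which would then have returned in line 32.

A key with a claimant is active. This is clear if an insert of it is pending. If the key had a final copy but were inactive, some completed delete would follow all its inserts so far. That delete would have met the final copy as the only copy of the key, and removed it.

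Hence a bin never has more than $B$ claimants.

**No aborts.** We use the standard counting argument for long-lived renaming [16]. The *level* of a claimant is the number of cells it has failed to claim. By Proposition 2, we can date each move from level $j$ to level $j+1$ at a time when another claimant holds cell $j$. That claimant has level exactly $j$.

We show by induction on $j$ that at most $B-j$ claimants ever have level at least $j$ simultaneously. The case $j=0$ was just proved. The number at level at least $j+1$ grows only at times when some claimant has level exactly $j$, so it never exceeds $B-j-1$. No claimant therefore reaches level $B$, and no insert aborts. ∎

## 7 Summary and Discussion

With CAS alone, two metadata bits per cell suffice for a linear-probing table that reuses tombstones, has read-only lookups, and is wait-free in all its operations.

Several questions remain. We do not know whether the factor $n$ in the worst-case cost of updates is necessary, or whether deletes can be wait-free with such cells when no bound on $n$ is known. As in [3], tombstones never revert to EMPTY and resizing is not treated. Our expected bounds accordingly depend on the total number of inserts and on the number per key. Finally, the dictionary of Section 6 restricts the workload and does not run in constant time. It remains far from the sequential time–space tradeoff of [7].
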